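\documentclass[a4paper, 10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb, amsmath}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\zref}{z_{\mathrm{ref}}}
\newcommand{\weak}{\rightharpoonup}

\newenvironment{proof}[1][\!]{\noindent {\em Proof #1. }}{\hfill $\blacksquare$ \vskip 3pt}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Equilibria of delayed neural fields with bounded monotone activations under proportional feedback: a direct existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Keywords.} delayed neural fields, proportional feedback, equilibrium, Brouwer's theorem, Galerkin approximation.

\paragraph{Abstract.}
Brivadis, Tamekue, Chaillet and Auriol \cite{BTCA} showed that a class of delayed neural fields with continuous, bounded, non-decreasing activation functions has an equilibrium under proportional feedback of any non-negative gain. Their proof combines maximal monotone operators with Schaefer's fixed point theorem. We give a short proof that needs neither. Brouwer's theorem solves the projected equilibrium equations, and one inequality, which reflects the sign of the feedback, allows us to pass to the limit.

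\section{Introduction}

This note concerns the two-population model of \cite[Section 4]{CDPS}:
\begin{subequations}\label{eq:z}
\begin{align}
\tau_1(r)\frac{\partial z_1}{\partial t}(r,t)
&=-z_1(r,t)+S_1\Bigg(I_1^\star(r)+\alpha(r)u(r,t)
+\sum_{j=1}^2\int_\Omega w_{1j}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Bigg),\\
\tau_2(r)\frac{\partial z_2}{\partial t}(r,t)
&=-z_2(r,t)+S_2\Bigg(I_2^\star(r)
+\sum_{j=1}^2\int_\Omega w_{2j}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Bigg).
\end{align}
\end{subequations}
The unknown $z_i$ is the activity of population $i$ over a compact set $\Omega\subset\R^q$. The activation functions $S_i$ are continuous and non-decreasing. The other data are the time constants $\tau_i$, the synaptic kernels $w_{ij}$, the delays $d_j$ and the external inputs $I_i^\star$. The control $u$ reaches the first population through a weight $\alpha\geq0$ and is given by
\begin{equation}\label{eq:cont}
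u(r,t)=-k\big(z_1(r,t)-\zref(r)\big),
\end{equation}
for a gain $k\geq0$ and a reference profile $\zref$. This loop was studied in \cite{CDPS,DCPS} as a means of attenuating parkinsonian oscillations, with the existence of an equilibrium taken as a hypothesis.

For $k=0$, equilibria are provided by the compactness argument of \cite[Theorem 3.6]{FVG}. For $k>0$, the feedback adds a local term, which is in general not compact. This obstacle was overcome for bounded $S_i$ in \cite[Theorem 2.1]{BTCA}, which gives the only earlier proof that we know of. It has three stages. A change of unknown first moves the feedback out of the activation function. The identity plus the feedback term is then inverted in $L^2$ by the theory of maximal monotone operators \cite{Barbu}. Finally, Schaefer's theorem is applied to the composition of this inverse with a compact operator.

Here we work on the equilibrium equation as it stands, with no change of unknown, no inversion and no infinite-dimensional fixed point theorem. We project the equation onto finite-dimensional subspaces. When the error of this approximation is estimated, the non-compact term has a favourable sign and can be dropped. Apart from elementary integration and Hilbert space theory, only Brouwer's theorem is used.

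The technique is a classical one for nonlinear elliptic problems. Combining Galerkin approximations with monotonicity goes back to Minty and Browder (see \cite{B63}). We borrow from Leray and Lions \cite{LL} the device of treating the monotone and the compact occurrences of the unknown as two variables. The passage from weak to strong convergence is the mechanism behind Browder's condition $(S)_+$ (see \cite{B83}). No result from these works is needed below.

\section{Main result}

We prove the theorem of \cite{BTCA} in the following form.

\begin{thm}\label{th:main}
Let $\Omega\subset\R^q$ be compact and let $\bar d\geq0$. For $i,j\in\{1,2\}$, consider $I_i^\star,\zref\in L^2(\Omega;\R)$, $w_{ij}\in L^2(\Omega^2;\R)$, $\tau_i:\Omega\to\R_{>0}$, $d_i:\Omega^2\to[0,\bar d]$ and a bounded measurable $\alpha:\Omega\to\R_+$. Assume that $S_1,S_2:\R\to\R$ are continuous and bounded, and that $S_1$ is non-decreasing. Then, for every $k\geq0$, system \eqref{eq:z}-\eqref{eq:cont} has an equilibrium in $L^2(\Omega;\R)^2$.
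\end{thm}

No hypothesis has been added. In \cite{BTCA}, the monotonicity of $S_1$ is stated with the model and used in the proof, and the measurability of $\alpha$ is implicit.

Let $X:=L^2(\Omega;\R)^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\weak$ for weak convergence in $X$. For $z\in X$, set
\begin{equation}\label{eq:V}
V_i(z)(r):=f_i(r)+\sum_{j=1}^2\int_\Omega w_{ij}(r,r')z_j(r')\dd r',
\qquad\text{where } f_1:=I_1^\star+k\alpha\zref,\quad f_2:=I_2^\star .
\end{equation}
We give the state that enters through the feedback a separate name $y\in X$, and define
\[
T(y,z):=\Big(S_1\big(V_1(z)-k\alpha y_1\big),\ S_2\big(V_2(z)\big)\Big).
\]
The equilibria of \eqref{eq:z}-\eqref{eq:cont} are then the solutions of $z=T(z,z)$. Since the $S_i$ are bounded and $\Omega$ has finite measure, $T$ maps $X\times X$ into a closed ball $B\subset X$ centred at $0$. We need two more properties of $T$.

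\begin{lem}\label{lem:T}
Under the assumptions of Theorem~\ref{th:main}:
\begin{itemize}
\item[(i)] $\langle T(z,z)-T(y,z),\,z-y\rangle\leq0$ for all $y,z\in X$;
\item[(ii)] if $y^n\to y$ and $z^n\weak z$ in $X$, then $T(y^n,z^n)\to T(y,z)$ in $X$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The second component of $T(y,z)$ does not depend on $y$. At each $r$, the first is a non-increasing function of $y_1(r)$, because $S_1$ is non-decreasing and $k\alpha(r)\geq0$. The integrand of the inner product is therefore non-positive.

(ii) For almost every $r$, the functions $w_{ij}(r,\cdot)$ belong to $L^2(\Omega;\R)$ by Fubini's theorem. Hence $V_i(z^n)(r)\to V_i(z)(r)$, by \eqref{eq:V} and the definition of weak convergence. Every subsequence has a further subsequence along which $y^n\to y$ almost everywhere. Along the latter, $T(y^n,z^n)\to T(y,z)$ in $X$ by dominated convergence, since the $S_i$ are continuous and bounded. Thus the whole sequence converges to $T(y,z)$.
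\end{proof}

\medskip

\begin{proof}[of Theorem~\ref{th:main}]
Choose finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ whose union is dense in $X$, and let $P_n$ be the orthogonal projection onto $X_n$. The map $z\mapsto P_nT(z,z)$ sends the finite-dimensional closed ball $B\cap X_n$ into itself and is continuous by (ii). Brouwer's theorem gives $z^n\in B\cap X_n$ such that
\begin{equation}\label{eq:gal}
z^n=P_nT(z^n,z^n).
\end{equation}
Since $B$ is bounded, we may pass to a subsequence along which $z^n\weak z^\star$ for some $z^\star\in X$.

Set $y^n:=P_nz^\star$, so that $y^n\to z^\star$. By \eqref{eq:gal}, $z^n-y^n$ is the orthogonal projection of $T(z^n,z^n)-z^\star$ onto $X_n$. Together with (i), this yields
\[
\|z^n-y^n\|^2
=\big\langle T(z^n,z^n)-z^\star,\ z^n-y^n\big\rangle
\leq\big\langle T(y^n,z^n)-z^\star,\ z^n-y^n\big\rangle .
\]
The right-hand side tends to $0$, because its first factor converges strongly by (ii) and its second factor converges weakly to $0$. Hence $z^n\to z^\star$ strongly, and $T(z^n,z^n)\to T(z^\star,z^\star)$ by (ii). As the $P_n$ have norm at most $1$ and converge pointwise to the identity, the limit of \eqref{eq:gal} is $z^\star=T(z^\star,z^\star)$.
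\end{proof}

\section{Remarks}

The proof also approximates equilibria. It shows that, for any choice of solutions $z^n$ of the finite-dimensional equations \eqref{eq:gal}, every subsequence has a further subsequence that converges in norm to an equilibrium. When the equilibrium is unique, the whole sequence therefore converges to it.

The linearity of the feedback plays no role. Suppose that $u=-\kappa(z_1-\zref)$, where $\kappa:\R\to\R$ is continuous and non-decreasing, with no growth condition. Writing the feedback term in $T$ as $-\alpha\kappa(y_1-\zref)$ leaves both proofs unchanged. The same is true for any finite number of populations, provided that all activations are continuous and bounded, and that each controlled population has a non-decreasing activation and is fed back its own activity in this way. Extensions of this kind are also pointed out in \cite[Section 3]{BTCA}.

The one substantial tool that remains, Brouwer's theorem, is itself a consequence of Theorem~\ref{th:main}, already for $k=0$. To see this, let $g$ be a continuous map from $Q:=[0,1]^N$ into itself, and let $S(s):=\min(1,\max(0,s))$ act componentwise on vectors. Cybenko's theorem \cite{Cyb} states that, for any continuous $S$ with limits $0$ at $-\infty$ and $1$ at $+\infty$, the functions $x\mapsto S(a\cdot x+b)$ span a dense subspace of $C(Q;\R)$. Given $\varepsilon>0$, there are thus $m\geq 1$, $A\in\R^{m\times N}$, $b\in\R^m$ and $C\in\R^{N\times m}$ such that $|CS(Ax+b)-g(x)|_\infty\leq\varepsilon$ on $Q$. Divide $\Omega=[0,1]$ into $N$ equal intervals $J_i$, and also into $m$ equal intervals $K_l$. Take $S_1=S_2=S$, $w_{11}=w_{22}=0$, $I_1^\star=0$ and
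\[
I_2^\star=b_l\ \text{ on }K_l,\qquad
w_{12}=mC_{il}\ \text{ on }J_i\times K_l,\qquad
w_{21}=NA_{li}\ \text{ on }K_l\times J_i .
\]
At an equilibrium, $z_1$ equals a constant $x_i$ on each $J_i$, and $x=S(CS(Ax+b))\in Q$. Since $S$ is $1$-Lipschitz and $S(g(x))=g(x)$, we get $|x-g(x)|_\infty\leq\varepsilon$. Letting $\varepsilon\to0$ and using the compactness of $Q$ gives a fixed point of $g$.

Finally, the case of unbounded activations, and of rectified linear units in particular, is raised at the end of \cite{BTCA}. Boundedness cannot simply be deleted from Theorem~\ref{th:main}. Take $\Omega=[0,1]$, $S_2(s)=\max(0,s)$, $I_2^\star=1$, $w_{21}=0$ and $w_{22}=1$. Whatever the gain, the mean $\mu$ of $z_2$ at an equilibrium would satisfy $\mu=\max(0,1+\mu)$, which is impossible. An existence result for such activations must therefore place further restrictions on the data.

\end{document}
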